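# Necessary and sufficient parameter conditions for the iterative regularization of equilibrium, fixed point and monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which steps $\beta_n>0$ and regularization parameters $\alpha_n\ge0$, with $\alpha_n\beta_n<1$, make the iteration $z_{n+1}=P_C(z_n-\beta_n[A(z_n)+\alpha_nz_n])$ converge strongly to the minimal norm solution of every solvable problem in each of three classes in Hilbert spaces. For set-valued $A$ of linear growth with $A+N_C$ maximal monotone, the classical slow variation of $\alpha_n$ is replaced by the decay of explicit exponential sums. For monotone $A$ with Lipschitz constant less than $L$, and with summable errors allowed, only frequencies below $L$ matter, and it is enough to test affine problems in the plane. For an equilibrium problem coupled with infinitely many nonself strictly pseudocontractive mappings, a weaker condition is necessary and sufficient under a fixed upper bound on the steps. The main tool is a nonlinear ergodic theorem whose weights need not be asymptotically translation invariant.

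**MSC:** 47H05; 47H25; 47J25

**Keywords:** iterative regularization; monotone operator; strictly pseudocontractive mapping; nonlinear ergodic theorem; exponential sums

## 1 Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection, and $N_C$ is the normal cone operator. Given $G:C\times C\to\mathbb R$, we write $\mathrm{EP}(G)$ for the set of all $u\in C$ with
$$G(u,v)\ge0,\quad\forall v\in C.\tag{1.1}$$
We use the usual hypotheses [1, 2].

**Assumption A** For all $u,v,z\in C$, we have $G(u,u)=0$ and $G(u,v)+G(v,u)\le0$, the function $G(u,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}G((1-t)u+tz,v)\le G(u,v)$.

Under this assumption, each $x\in H$ determines a unique point $T_0(x)=z\in C$ such that $G(z,v)+\langle z-x,v-z\rangle\ge0$ for all $v\in C$. The mapping $T_0$ is firmly nonexpansive, and its fixed point set $F(T_0)$ equals $\mathrm{EP}(G)$ [2].

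A mapping $A:C\to H$ is $\mu$-inverse strongly monotone if
$$\langle A(x)-A(y),x-y\rangle\ge\mu\|A(x)-A(y)\|^2,\quad\forall x,y\in C,$$
and monotone if this holds with $\mu=0$. A mapping $T:C\to H$ is $\lambda$-strictly pseudocontractive, $0\le\lambda<1$, precisely when $\mathrm{Id}-T$ is $(1-\lambda)/2$-inverse strongly monotone [3]. The solution set of the variational inequality for $A$ is $VI(C,A)=(A+N_C)^{-1}(0)$. If $A$ is monotone and hemicontinuous, then $A+N_C$ is maximal monotone [4].

Let $T_i:C\to H$, $i\ge1$, be $\lambda_i$-strictly pseudocontractive. Kim and Buong [5] considered the problem of finding a point of
$$\mathcal S:=\mathrm{EP}(G)\cap\bigcap_{i=1}^\infty F(T_i),\tag{1.2}$$
which is assumed to be nonempty. They chose weights $\gamma_0=1$ and $\gamma_i>0$ and formed
$$B=\sum_{i=0}^\infty\gamma_iA_i,\qquad A_i=\mathrm{Id}-T_i,\qquad\text{where }\ \gamma:=\sum_{i=1}^\infty\frac{2\gamma_i}{1-\lambda_i}<\infty.\tag{1.3}$$
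Their method is the case $A=B$ of the iteration
$$z_{n+1}=P_C\big(z_n-\beta_n[A(z_n)+\alpha_nz_n]\big),\quad z_0\in C.\tag{1.4}$$

**Theorem 1.1** [5] *Suppose that $\alpha_n,\beta_n>0$ and*
$$\alpha_n\to0,\qquad\frac{|\alpha_n-\alpha_{n+1}|}{\alpha_n^2\beta_n}\to0,\qquad\sum_{n}\alpha_n\beta_n=\infty,\qquad\limsup_{n\to\infty}\frac{\beta_n(2+\gamma+\alpha_n)^2}{\alpha_n}<1.$$
*Then the iterates* (1.4) *with $A=B$ converge strongly to the minimal norm element of $\mathcal S$.*

The convergence proof uses only that $B$ is monotone and Lipschitz continuous. It compares $z_n$ with the solution of the variational inequality for $B+\alpha_n\mathrm{Id}$, and this comparison is what requires the second condition, the slow variation of $\alpha_n$.

For general monotone operators, (1.4) goes back to Bakushinskii and Polyak [6] and Bruck [7]. Their hypotheses, including Bruck's acceptably paired sequences, also restrict the variation of $\alpha_n$. For anchored iterations of an averaged nonexpansive mapping, no such restriction is needed [8, 9].

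For the continuous counterpart
$$-u'(t)\in M(u(t))+\alpha(t)u(t),\tag{1.5}$$
Cominetti, Peypouquet and Sorin obtained the following result.

**Theorem 1.2** [10] *Let $M$ be maximal monotone with $M^{-1}(0)\ne\emptyset$. If $\alpha>0$ has bounded variation, $\alpha(t)\to0$, and $\int_0^\infty\alpha(t)\,dt=\infty$, then the strong solutions of* (1.5) *converge strongly to the minimal norm zero of $M$.*

They also showed by an example that bounded variation cannot simply be deleted. Thus some regularity of the parameters is needed, and the question is what it is.

We give necessary and sufficient conditions for operators of linear growth (Theorem 2.7), for Lipschitz operators when summable errors are allowed (Theorem 2.8), for problem (1.2) when $\limsup_n(1+\gamma)\beta_n<2$ (Theorem 2.9), and for (1.5) (Theorem 3.2). For monotone operators, the required regularity is that the regularization does not resonate with a rotation of the plane.

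The difficult implication is sufficiency, which rests on Theorem 2.5. The nonlinear ergodic theorems of Baillon [11], Brézis and Browder [12], and Reich [13] use weights that are asymptotically translation invariant. Our weights need not be. They satisfy a pointwise Fourier condition of the kind used by Blum and Eisenberg [14] for unitary groups. We also use Birkhoff's minimal norm argument [15], a one-sided correlation estimate in the spirit of Wittmann [16], and the standard comparison of discrete schemes with semigroup orbits (see [17]).

## 2 Main results

We call $(H,C,A)$ a *monotone problem* if $A(x)$ is a nonempty subset of $H$ for each $x\in C$, the operator $M=A+N_C$ is maximal monotone, and $M^{-1}(0)\ne\emptyset$. The minimal norm zero of $M$ is denoted by $u^*$. It satisfies
$$\langle u^*,u^*-y\rangle\le0,\quad\forall y\in M^{-1}(0).\tag{2.1}$$
We study the scheme
$$z_{n+1}=P_C\big(z_n-\beta_n[v_n+\alpha_nz_n]+e_n\big),\qquad v_n\in A(z_n),\quad z_0\in C.\tag{2.2}$$
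We say that (2.2) *solves* the problem if $z_n\to u^*$ strongly for every $z_0$ and every choice of the $v_n$, when $e_n\equiv0$. It solves the problem *stably* if the same holds whenever $\sum_n\|e_n\|<\infty$.

We always assume that $\beta_n>0$ and $\alpha_n\ge0$, and that
$$a_n:=\alpha_n\beta_n<1.$$
Put
$$t_n=\sum_{k<n}\beta_k,\qquad r_n(\theta)=(1-a_n)^2+\theta^2\beta_n^2.$$

A *block* is a finite set $J$ of consecutive indices, and its mass is $a(J)=\sum_{k\in J}a_k$. A *window* is a block of mass at most one. The letter $I$ always denotes a window, and $I\to\infty$ means $\min I\to\infty$. If a block is cut successively into maximal windows, starting from either end, then any two neighboring windows have total mass greater than one.

The following conditions will occur, with $\theta>0$ and $\mathrm i=\sqrt{-1}$.

- **(C1)** $\sum_na_n=\infty$.
- **(C2)** $\sum_{k\in I}\beta_k^2\to0$ as $I\to\infty$.
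- **(C3)** $a(J)\to0$ as $\min J\to\infty$ along blocks with $t_{\max J}-t_{\min J}\le1$.
- **(S$_\theta$)** $\sup_J\prod_{k\in J}r_k(\theta)<\infty$, the supremum being over all blocks.
- **(W$_\theta$)** $\sum_{k\in I}a_ke^{\mathrm i\theta t_k}\to0$ as $I\to\infty$.

No uniformity in $\theta$ will be required. Taking singletons shows that each of (C3) and (W$_\theta$) implies $a_n\to0$.

We begin with four lemmas.

**Lemma 2.1** [18, Chapter III] *A maximal monotone operator $M$ generates a strongly continuous semigroup $S(t)$ of nonexpansive self-mappings of the closed convex set $D=\overline{\operatorname{dom}M}$. Its common fixed points are the zeros of $M$. If $w\in M(\xi)$, then $x(t)=S(t)\xi$ is $\|w\|$-Lipschitz in $t$, and for $v\in M(c)$,*
$$\frac12\frac{d}{dt}\|x(t)-c\|^2\le\langle v,c-x(t)\rangle\quad\text{a.e.}\tag{2.3}$$

The next lemma is essentially contained in [5].

**Lemma 2.2** *The series* (1.3) *converges absolutely. Its sum and its partial sums vanish on $\mathcal S$ and are $1/(1+\gamma)$-inverse strongly monotone. If $A^0:C\to H$ is monotone and $\mathcal S\cap VI(C,A^0)\neq\emptyset$, then $VI(C,B+A^0)=\mathcal S\cap VI(C,A^0)$.*

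*Proof* Put $L_0=1$ and $L_i=2/(1-\lambda_i)$. Each $A_i$ is $1/L_i$-inverse strongly monotone, hence $L_i$-Lipschitz, and vanishes on $\mathcal S$. Since $\sum_i\gamma_iL_i=1+\gamma$, the first two assertions follow from the triangle and Cauchy–Schwarz inequalities.

If $u\in VI(C,B+A^0)$ and $y\in\mathcal S\cap VI(C,A^0)$, then
$$\sum_i\frac{\gamma_i}{L_i}\|A_i(u)\|^2\le\langle B(u),u-y\rangle\le\langle A^0(u),y-u\rangle\le\langle A^0(y),y-u\rangle\le0.$$
Thus $u\in\mathcal S$ and $B(u)=0$, so $u\in VI(C,A^0)$. The reverse inclusion is clear. □

**Lemma 2.3** *Assume* (C1). *Let $V_n\ge0$ satisfy $V_{n+1}\le\rho_nV_n+f_n$ for large $n$. Suppose that, for some $K\ge1$ and $\kappa>0$,*
$$\rho_n\ge e^{-Ka_n},\qquad\prod_{k\in J}\rho_k\le Ke^{-\kappa a(J)}\tag{2.4}$$
*for all $n$ and all blocks $J$. Then*
$$\limsup_{n\to\infty}V_n\le c\max\Big\{0,\ \limsup_{I\to\infty}\sum_{k\in I}f_k\Big\},$$
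*where $c$ depends only on $K$ and $\kappa$.*

*Proof* Let $m$ be large, and let $\eta>0$ be an upper bound for $\sum_{k\in I}f_k$ over the windows with $\min I\ge m$. For such a window put $w_k=\prod_{k<j\le\max I}\rho_j$. By (2.4), we have $w_k\le K$ and $\sum_{k\in I}|\log\rho_k|\le\log K+2K$. Hence the first value of $w$ plus its total variation is at most $c_1=K(1+\log K+2K)$.

The set $\{k\in I:w_k>s\}$ is a union of windows. The number of its components, integrated over $s>0$, is at most $c_1$. Therefore $\sum_{k\in I}w_kf_k\le c_1\eta$.

Now cut $\{m,\dots,n\}$ into maximal windows, starting from the right. Iterating the recursion gives
$$V_{n+1}\le Ke^{-\kappa(a_m+\cdots+a_n)}V_m+c_1\eta K\sum_{j\ge0}e^{-\kappa\lfloor j/2\rfloor},$$
and the assertion follows from (C1). □

**Lemma 2.4**

(i) *Condition* (C2) *implies* (S$_\theta$) *for every $\theta>0$.*

(ii) *Suppose that $a_n\to0$ and that* (S$_\theta$) *holds for some $\theta>0$. Then $\sup_I\sum_{k\in I}\beta_k^2<\infty$, and $\sum_{k\in I}a_k\beta_k\to0$ as $I\to\infty$. Moreover, for $0\le\ell<\theta$, the numbers $\rho_n=r_n(\ell)$ satisfy* (2.4) *with suitable $K$ and $\kappa$.*

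*Proof* (i) A block $J$ is a union of at most $2a(J)+1$ windows. Thus $\theta^2\sum_{k\in J}\beta_k^2\le a(J)+1$ when $\min J$ is large. It remains to use $r_k(\theta)\le\exp(\theta^2\beta_k^2-a_k)$.

(ii) Since $\sup_ka_k<1$, there is $c$ with $e^{-ca_k}\le(1-a_k)^2\le e^{-2a_k}$. Write
$$r_k(\theta)=(1-a_k)^2(1+\theta^2b_k^2),\qquad b_k=\frac{\beta_k}{1-a_k}.$$
By (S$_\theta$), the products $\prod_{k\in I}(1+\theta^2b_k^2)$ are bounded, and so are the sums $\sum_{k\in I}b_k^2$. This proves the first assertion. The second follows from the Cauchy–Schwarz inequality and $\sum_{k\in I}a_k^2\le\max_{k\in I}a_k$.

As $\{b_k\}$ is bounded and $\ell<\theta$, there is $\kappa\in(0,1)$ with
$$\log(1+\ell^2b_k^2)\le(1-\kappa)\log(1+\theta^2b_k^2)$$
for all $k$. Hence $e^{-ca_k}\le r_k(\ell)\le e^{-2\kappa a_k}r_k(\theta)^{1-\kappa}$, which gives (2.4). □

We now prove the ergodic theorem. Its initial points may vary, and no compactness is assumed.

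**Theorem 2.5** *Let $M$ be maximal monotone with $M^{-1}(0)\ne\emptyset$, and let $\Theta=(0,\infty)$. If $M=A+N_C$, where $A:C\to H$ is monotone and $\ell$-Lipschitz with $\ell>0$, one may instead take $\Theta=(0,\ell]$.*

*Let $\{\xi_j\}\subset D$ be bounded. Let $\mu_j$ be compactly supported probability measures on $[0,\infty)$ such that*
$$m_j(\theta):=\sup_E\Big|\int_Ee^{\mathrm i\theta t}\,d\mu_j(t)\Big|\to0\quad\text{for each }\theta\in\Theta,\tag{2.5}$$
*where $E$ runs over all intervals. Then every weak sequential cluster point of $\int S(t)\xi_j\,d\mu_j(t)$ is a zero of $M$.*

*Proof* Put $x_j(t)=S(t)\xi_j$. These orbits are uniformly bounded because $M$ has a zero.

We may suppose that each $\mu_j$ has finite support. Indeed, rounding $t$ down to a grid of mesh $h_j$ increases $m_j(\theta)$ by at most $\theta h_j$, and changes the mean of $x_j$ by at most $1/j$ if $h_j\le1/j$ is small enough. Passing to a subsequence, we may also suppose that the means converge weakly to the given cluster point.

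Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter, taken weakly for vectors. Define
$$y(s)=\operatorname{Lim}\int x_j(t+s)\,d\mu_j(t)\in D,\qquad s\ge0.$$
We must prove that $y(0)\in M^{-1}(0)$.

*Step 1. Suitable averages of $y$ converge strongly, uniformly under translation.*

If $\theta\in\Theta$ and $E$ has length at most $1/\theta$, then $\mu_j(E)\cos1\le m_j(\theta)$. Hence $\sup_t\mu_j([t,t+h])\to0$ for each fixed $h$. For uniformly bounded, continuous, nonincreasing functions $f_j\ge0$, Fubini's theorem gives
$$0\le\int[f_j(t)-f_j(t+h)]\,d\mu_j(t)\le f_j(0)\sup_t\mu_j([t,t+h])\to0.\tag{2.6}$$

Let $p\in M^{-1}(0)$. The functions $t\mapsto\|x_j(t)-p\|^2$ and $t\mapsto\|x_j(t+h)-x_j(t)\|^2$ are nonincreasing. By (2.6) and polarization,
$$\operatorname{Lim}\int\langle x_j(t+s)-p,\,x_j(t+s')-p\rangle\,d\mu_j(t)$$
depends only on $s-s'$. Denote it by $\psi(s-s')$.

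On finitely supported real measures $\nu$ on $[0,\infty)$, the formula $N(\nu)^2=\iint\psi(s-s')\,d\nu(s)\,d\nu(s')$ defines a translation invariant Hilbertian seminorm. Convexity and weak lower semicontinuity of the norm give
$$\Big\|\int(y(s)-p)\,d\nu(s)\Big\|\le N(\nu).$$
Let $d$ be the infimum of $N$ over the probability measures among these, and choose such measures $\nu_n$ with $N(\nu_n)\to d$. For probability measures, the parallelogram law yields
$$N(\nu-\nu')^2\le2N(\nu)^2+2N(\nu')^2-4d^2.$$
Applying this to arbitrary translates of $\nu_n$ and $\nu_{n'}$, we obtain $q\in D$ such that
$$\sup_{s\ge0}\Big\|\int y(s+h)\,d\nu_n(h)-q\Big\|\to0.\tag{2.7}$$

*Step 2. The point $q$ is a zero of $M$.*

For $\xi\in D$ and $s,h\ge0$, we have
$$\|x_j(t+s+h)-S(h)\xi\|^2\le\|x_j(t+s)-\xi\|^2.$$
Expand both sides about any zero $p$ of $M$, integrate, and use (2.6). This gives
$$\|S(h)\xi-p\|^2-2\langle y(s+h)-p,S(h)\xi-p\rangle\le\|\xi-p\|^2-2\langle y(s)-p,\xi-p\rangle.\tag{2.8}$$
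Average (2.8) in $s$ with respect to $\nu_n$. By (2.7), we get $\|S(h)\xi-q\|\le\|\xi-q\|$. The choice $\xi=q$ shows that $q\in M^{-1}(0)$.

Translate the variable so that $q=0$. Then (2.8) with $p=0$ reads
$$\langle y(s),\xi\rangle\le\langle y(s+h),S(h)\xi\rangle+\tfrac12\big(\|\xi\|^2-\|S(h)\xi\|^2\big).\tag{2.9}$$
It remains to show that $y(0)=0$.

*Step 3. The correlations of $y$ lie below a positive definite function.*

In (2.9) take $\xi=x_j(t+s')$, integrate, and pass to the limit. The last term disappears by (2.6), so
$$\langle y(s),y(s')\rangle\le\langle y(s+h),y(s'+h)\rangle.$$
Consequently, $\varphi(h)=\lim_{s\to\infty}\langle y(s+h),y(s)\rangle$ exists for every real $h$. This function is even and positive definite, and
$$\langle y(s),y(s')\rangle\le\varphi(s-s').\tag{2.10}$$

Taking $\xi=y(s)$ in (2.9) and letting $h\downarrow0$, we find
$$\liminf_{h\downarrow0}\varphi(h)\ge\liminf_{h\downarrow0}\langle y(s+h),y(s)\rangle\ge\|y(s)\|^2.$$
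The right side tends to $\varphi(0)$ as $s\to\infty$, and $\varphi\le\varphi(0)$. Thus $\varphi$ is continuous at zero. By Bochner's theorem,
$$\varphi(h)=\int_{\mathbb R}e^{\mathrm i\theta h}\,d\sigma(\theta)$$
for a finite symmetric positive measure $\sigma$.

Write $\widehat\nu(\theta)=\int e^{\mathrm i\theta h}\,d\nu(h)$. By (2.7),
$$\sigma(\{0\})\le\int|\widehat{\nu_n}|^2\,d\sigma=\lim_{s\to\infty}\Big\|\int y(s+h)\,d\nu_n(h)\Big\|^2\longrightarrow0.$$
Hence $\sigma(\{0\})=0$.

*Step 4. In the Lipschitz case, $\sigma$ is supported in $[-\ell,\ell]$.*

Here $D=C$, and by Lemma 2.1 the curves $x_j$ and $y$ have a common Lipschitz constant. Hence $\operatorname{Lim}$ commutes with integration in $s$ over bounded intervals. The integrated form of (2.3), together with (2.6), gives for every $c\in C$
$$-\frac d{ds}\langle y(s),c\rangle\le\langle A(c),c-y(s)\rangle\quad\text{a.e.}$$

For real $g\in C_c^\infty(\mathbb R)$ and large $s$, put $y_g=\int g(h)y(s+h)\,dh$. If $\rho\in C_c^\infty(\mathbb R)$ is a probability density, then $y_\rho\in C$, and integration by parts gives
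$$\langle y_{\rho'},c\rangle\le\langle A(c),c-y_\rho\rangle,\quad\forall c\in C.\tag{2.11}$$
As $s\to\infty$, dominated convergence yields $\langle y_f,y_g\rangle\to\int\widehat f\,\overline{\widehat g}\,d\sigma$. In particular, $\langle y_{\rho'},y_\rho\rangle\to0$, since $\sigma$ is symmetric.

Suppose that $\int g=0$. After multiplying $g$ by a small constant, we can choose a probability density $\rho_0\in C_c^\infty(\mathbb R)$ with $\rho_0\ge|g|+|g'|$. Let $\omega$ be either $\rho_0$ or $\rho_0+g'$. Then $\omega$ and $\omega\pm g$ are probability densities. Using (2.11) with $c=y_\omega$ and $\rho=\omega\pm g$, we obtain
$$\big|\langle y_{g'},y_\omega\rangle+\langle A(y_\omega),y_g\rangle\big|\le-\langle y_{\omega'},y_\omega\rangle\to0.$$
Subtracting the expressions for the two choices of $\omega$ gives
$$\|y_{g'}\|^2\le\ell\|y_{g'}\|\|y_g\|+o(1).$$
Therefore
$$\int(\theta^2-\ell^2)|\widehat g(\theta)|^2\,d\sigma(\theta)\le0.$$

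By approximating $g$ and $g'$ in $L^1$, this inequality extends to all real Schwartz functions of integral zero. We may thus take for $\widehat g$ any real even smooth function with compact support in $\{|\theta|>\ell\}$. It follows that $\sigma(\{|\theta|>\ell\})=0$.

*Step 5. Conclusion.*

The functions $m_j$, defined by (2.5) on all of $\mathbb R$, are continuous, even and bounded by one. By Steps 3 and 4 they tend to zero $\sigma$-almost everywhere. Hence
$$\delta_j^2:=\int m_j^2\,d\sigma\to0.$$

Let $R$ bound all $\|x_j(t)\|$, and let $\varepsilon>0$. Since $\|x_j(t)\|^2$ is nonincreasing, the support of $\mu_j$ is covered by at most $R^2/\varepsilon+1$ disjoint bounded intervals, on the closure of each of which this function varies by at most $\varepsilon$.

Let $E$ be one of them, with right endpoint $b$. For $t\in E$, apply (2.9) with $s=0$, $\xi=x_j(t)$ and $h=b-t$:
$$\langle y(0),x_j(t)\rangle\le\langle y(b-t),x_j(b)\rangle+\varepsilon/2.$$
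Because $\mu_j$ is positive, (2.10) implies
$$\Big\|\int_Ey(b-t)\,d\mu_j(t)\Big\|^2\le\int_E\int_E\varphi(t-t')\,d\mu_j(t)\,d\mu_j(t')\le\delta_j^2.$$
Summing over the intervals, we get
$$\Big\langle y(0),\int x_j\,d\mu_j\Big\rangle\le\Big(\frac{R^2}\varepsilon+1\Big)R\delta_j+\frac\varepsilon2.$$
Letting $j\to\infty$ gives $\|y(0)\|^2\le\varepsilon/2$. Thus $y(0)=0$, as required. □

The next lemma transfers this result to the iteration.

**Lemma 2.6** *Let $\{z_n\}$ be generated by* (2.2) *for a monotone problem, with $\sum_n\|e_n\|<\infty$. Suppose that $\{z_n\}$ and $\{v_n\}$ are bounded, that $\sup_I\sum_{k\in I}\beta_k^2<\infty$, and that* (W$_\theta$) *holds for all $\theta$ in a set $\Theta$ as in Theorem* 2.5. *Then*
$$\limsup_{I\to\infty}\sum_{k\in I}a_k\langle u^*,u^*-z_k\rangle\le0.\tag{2.12}$$

*Proof* Put $\tau_k=a_k+\beta_k^2+\|e_k\|$. Given $m$, let $x(t)=S(t-t_m)z_m$ for $t\ge t_m$. These orbits are bounded and Lipschitz, uniformly in $m$.

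For $k\ge m$, integrate (2.3) over $[t_k,t_{k+1}]$ with $c=z_k$ and $v=v_k$:
$$\|z_k-x(t_{k+1})\|^2\le\|z_k-x(t_k)\|^2+2\beta_k\langle v_k,z_k-x(t_{k+1})\rangle+O(\beta_k^2).$$
Since $x(t_{k+1})\in C$ and $P_C$ is nonexpansive,
$$\|z_{k+1}-x(t_{k+1})\|^2\le\|z_k-x(t_{k+1})\|^2-2\beta_k\langle v_k,z_k-x(t_{k+1})\rangle+O(\tau_k).$$
The inner products cancel when these inequalities are added. Hence, with $c$ independent of $m$ and $k$,
$$\|z_k-S(t_k-t_m)z_m\|^2\le c\sum_{m\le l<k}\tau_l.\tag{2.13}$$

For a window $I$ with $m=\min I$, set
$$Q(I)=\sum_{k\in I}a_k\langle u^*,u^*-S(t_k-t_m)z_m\rangle.$$
We claim that $\limsup_{I\to\infty}Q(I)\le0$. Otherwise, $Q(I_j)\ge\delta>0$ for some windows $I_j\to\infty$, and then $a(I_j)$ is bounded away from zero. Let $\mu_j$ give mass $a_k/a(I_j)$ to the point $t_k-t_{\min I_j}$, for $k\in I_j$. Every subblock of a window is a window, so the conditions (W$_\theta$) give (2.5). Theorem 2.5 now produces a zero $y$ of $M$ with $\langle u^*,u^*-y\rangle\ge\delta$, contrary to (2.1).

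Finally, let $K=\sup_I\sum_{k\in I}\tau_k$ and $\varepsilon>0$. Cut a window $I$ into subwindows, closing each one as soon as its sum of $\tau_k$ exceeds $\varepsilon$. There are at most $K/\varepsilon+1$ pieces $I'$, and (2.13) gives
$$\sum_{k\in I}a_k\langle u^*,u^*-z_k\rangle\le\sum_{I'}Q(I')+\|u^*\|\sqrt{c\varepsilon}.$$
Let $I\to\infty$ and then $\varepsilon\to0$. □

We can now state the two principal results, which are proved together. We say that $A$ has *linear growth* if there is $c$ such that $\|v\|\le c(1+\|x\|)$ for all $x\in C$ and $v\in A(x)$.

**Theorem 2.7** *The following statements are equivalent.*

(a) *The scheme* (2.2) *solves every monotone problem in which $A$ has linear growth.*

(b) *It solves every such problem stably.*

(c) *Conditions* (C1) *and* (C2) *hold, and* (W$_\theta$) *holds for every $\theta>0$.*

**Theorem 2.8** *For $0<L\le\infty$, the following statements are equivalent.*

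(a) *The scheme* (2.2) *stably solves every monotone problem in which $A$ is single-valued and has a Lipschitz constant less than $L$.*

(b) *It stably solves the plane problems*
$$H=C=\mathbb C\cong\mathbb R^2,\qquad A(z)=\mathrm i\theta(z-1),\qquad0\le\theta<L.\tag{2.14}$$

(c) *Condition* (C1) *holds, and* (S$_\theta$) *and* (W$_\theta$) *hold for every $\theta\in(0,L)$.*

*If* (S$_\theta$) *is assumed for all $\theta\in(0,L)$, the equivalence remains true with the word "stably" omitted.*

*Proof of Theorems* 2.7 *and* 2.8 The implications (b)⇒(a) in Theorem 2.7 and (a)⇒(b) in Theorem 2.8 are immediate.

*Sufficiency of* (c). Put $V_n=\|z_n-u^*\|^2$. In Theorem 2.7 let $w_n=v_n$, and in Theorem 2.8 let $w_n=A(z_n)-A(u^*)$. Set
$$g_n=(1-a_n)(z_n-u^*)-\beta_nw_n.$$
Using $u^*=P_C(u^*)$ in the first case and $u^*=P_C(u^*-\beta_nA(u^*))$ in the second, we get
$$V_{n+1}\le\|g_n-a_nu^*+e_n\|^2.\tag{2.15}$$

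In both cases $\langle w_n,z_n-u^*\rangle\ge0$ and $\|w_n\|^2\le\ell^2V_n+b$ for some constants $\ell>0$ and $b\ge0$. In Theorem 2.8 we take $b=0$ and let $\ell<L$ be a Lipschitz constant of $A$. Thus
$$\|g_n\|^2\le r_n(\ell)V_n+b\beta_n^2.\tag{2.16}$$
In both cases we also have $a_n\to0$ and $b\sum_{k\in I}\beta_k^2\to0$, and (S$_\theta$) holds for some $\theta>\ell$. So Lemma 2.4(ii) applies.

Put $\delta_n=a_n\|u^*\|+\|e_n\|$. For every $\varepsilon>0$, (2.15) and (2.16) give
$$V_{n+1}\le(1+\varepsilon\delta_n)\big(r_n(\ell)V_n+b\beta_n^2\big)+\delta_n/\varepsilon+\delta_n^2.$$
For small $\varepsilon$, the numbers $(1+\varepsilon\delta_n)r_n(\ell)$ still satisfy (2.4), with different constants. The remaining terms have bounded sums over windows. By Lemma 2.3, $\{z_n\}$ is bounded, and hence so are $\{v_n\}$ and $\{w_n\}$.

Expanding (2.15) now yields
$$V_{n+1}\le r_n(\ell)V_n+2a_n\langle u^*,u^*-z_n\rangle+O\big(a_n^2+a_n\beta_n+b\beta_n^2+\|e_n\|\big).$$
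The sums of the last term over windows tend to zero. The middle term is controlled by Lemma 2.6, with $\Theta=(0,\infty)$ in Theorem 2.7 and $\Theta=(0,\ell]$ in Theorem 2.8. A second application of Lemma 2.3 gives $V_n\to0$.

*Necessity of* (C1). For (2.14) with $\theta=0$ and $e_n\equiv0$, we have $u^*=0$ and $z_n=z_0\prod_{k<n}(1-a_k)$. Convergence for $z_0\ne0$ forces (C1).

*Necessity of* (C2) *in Theorem* 2.7. We use a function familiar from lower bounds in nonsmooth minimization [19]. Let $H=C=\ell_2$, with unit vectors $\mathbf e_0,\mathbf e_1,\dots$, and let $A=\partial f$, where $f(x)=\sup_kx_k$. The function $f$ is convex, nonnegative and 1-Lipschitz, and $u^*=0$.

Start from $z_0=0$. If $z_n$ has nonpositive coordinates and is supported in $\{0,\dots,n-1\}$, then $\mathbf e_n\in\partial f(z_n)$. By induction we may choose $v_n=\mathbf e_n$ at every step, and then
$$V_{n+1}=(1-a_n)^2V_n+\beta_n^2.$$
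Hence $\beta_n^2\le V_{n+1}-V_n+2a_nV_n$, and
$$\sum_{k\in I}\beta_k^2\le3\sup_{k\ge\min I}V_k\to0.$$
By Lemma 2.4(i), all the conditions (S$_\theta$) hold as well.

*Necessity of* (S$_\theta$) *in Theorem* 2.8. For (2.14) with $\theta>0$, we have $u^*=1$, and $\zeta_n=1-z_n$ satisfies
$$\zeta_{n+1}=q_n\zeta_n+a_n-e_n,\qquad q_n=1-a_n-\mathrm i\theta\beta_n,\qquad|q_n|^2=r_n(\theta).\tag{2.17}$$
Subtracting the recursion without errors, we see that $\sum_{m\le n}e_m\prod_{m<k\le n}q_k\to0$ for every summable complex sequence $\{e_m\}$. The uniform boundedness principle on $\ell_1$ gives (S$_\theta$).

*Necessity of* (W$_\theta$). In either theorem, we now know that (S$_\theta$) holds and that $\zeta_n\to0$ in (2.17) with $e_n\equiv0$. Since $\{q_n\}$ is bounded, $a_n\to0$, and Lemma 2.4(ii) applies. We have
$$a_ke^{\mathrm i\theta t_{k+1}}=e^{\mathrm i\theta t_{k+1}}\zeta_{k+1}-e^{\mathrm i\theta t_k}\zeta_k+e^{\mathrm i\theta t_{k+1}}\big(e^{-\mathrm i\theta\beta_k}-q_k\big)\zeta_k$$
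and $|e^{-\mathrm i\theta\beta_k}-q_k|\le a_k+\theta^2\beta_k^2/2$. Therefore
$$\Big|\sum_{k\in I}a_ke^{\mathrm i\theta t_k}\Big|\le\Big(3+\frac{\theta^2}2\sum_{k\in I}\beta_k^2\Big)\sup_{k\ge\min I}|\zeta_k|+\theta\sum_{k\in I}a_k\beta_k\to0.$$

In the necessity arguments, nonzero errors were used only to obtain (S$_\theta$). This proves the last assertion of Theorem 2.8. □

**Remark** The necessity of (C2) was proved with a set-valued operator, and that of (S$_\theta$) with summable errors. We do not claim that either is necessary for exact iterations of Lipschitz operators.

We return to problem (1.2). Inverse strong monotonicity excludes undamped rotations, so a simpler condition suffices. We also allow the series to be truncated arbitrarily slowly. Let $N_n\in\{1,2,\dots,\infty\}$ with $N_n\to\infty$, and consider
$$z_{n+1}=P_C\big(z_n-\beta_n[B_n(z_n)+\alpha_nz_n]\big),\qquad B_n=\sum_{i=0}^{N_n}\gamma_iA_i.\tag{2.18}$$

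**Theorem 2.9** *Fix $\{\lambda_i\}$ and $\{\gamma_i\}$ as in* (1.3), *and suppose that $\limsup_n(1+\gamma)\beta_n<2$. Then* (2.18) *converges strongly to the minimal norm element of $\mathcal S$, for every problem* (1.2) *and every $z_0\in C$, if and only if* (C1) *and* (C3) *hold.*

*Proof* Assume (C1) and (C3). Then $a_n\to0$ and $t_n\to\infty$. By Lemma 2.2, $VI(C,B)=\mathcal S$. Put
$$V_n=\|z_n-u^*\|^2,\qquad d_n=\langle B_n(z_n),z_n-u^*\rangle,\qquad g_n=(1-a_n)(z_n-u^*)-\beta_nB_n(z_n).$$
Inverse strong monotonicity gives
$$\|B_n(z_n)\|^2\le(1+\gamma)d_n,\qquad\|A_i(z_n)\|^2\le(L_i/\gamma_i)d_n\quad(i\le N_n).\tag{2.19}$$
Thus $\|g_n\|^2\le(1-a_n)^2V_n-c\beta_nd_n$ for some $c>0$ and all large $n$. Since $V_{n+1}\le\|g_n-a_nu^*\|^2$, it follows that
$$\sqrt{V_{n+1}}\le(1-a_n)\sqrt{V_n}+a_n\|u^*\|.$$
Hence $\{z_n\}$ is bounded, and $V_{n+1}\le V_n-c\beta_nd_n+O(a_n)$. In particular, $\sum_{l\in J}\beta_ld_l$ is bounded over all blocks of mass at most two.

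Let $J_k=\{l\ge k:t_l<t_k+1\}$. Then $1\le\sum_{l\in J_k}\beta_l\le1+\sup_n\beta_n$. Fix $i$, and compare $A_i(z_k)$ with $A_i(z_l)$ at an index $l\in J_k$ that minimizes $d_l$. By (2.19), Lipschitz continuity, and the estimate $\|z_{n+1}-z_n\|=O(\beta_n\sqrt{d_n}+a_n)$, we obtain for large $k$
$$\|A_i(z_k)\|^2\le c_i\Big(\sum_{l\in J_k}\beta_ld_l+a(J_k)^2\Big).$$

Multiply by $a_k$ and sum over a window $I$. By (C3), the mass of $\{k\in I:l\in J_k\}$ tends to zero uniformly in $l$, and the block $\bigcup_{k\in I}J_k$ eventually has mass at most two. Hence $\sum_{k\in I}a_k\|A_i(z_k)\|^2\to0$ for each $i$. The Cauchy–Schwarz inequality and dominated convergence in $i$ give
$$\sum_{k\in I}a_kh_k\to0,\qquad h_k:=\sum_{i=0}^\infty\gamma_i\|A_i(z_k)\|.\tag{2.20}$$

The graph of $B+N_C$ is sequentially weak–strong closed. In view of (2.1), for each $\varepsilon>0$ there is therefore $c_\varepsilon$ with
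$$\langle u^*,u^*-z_k\rangle\le\varepsilon+c_\varepsilon\|B(z_k)\|$$
for all $k$. So (2.20) implies (2.12). Since
$$V_{n+1}\le e^{-2a_n}V_n+2a_n\langle u^*,u^*-z_n\rangle+O(a_n^2+a_nh_n),$$
Lemma 2.3 gives $V_n\to0$.

For the converse, take $H=C=\mathbb R$, $G=0$, and $T_i=\mathrm{Id}$ for $i\ge2$. The choice $T_1=\mathrm{Id}$ forces (C1). With $T_1\equiv1$, the numbers $\zeta_n=1-z_n$ tend to zero and satisfy
$$a_n(1-\zeta_n)=\zeta_{n+1}-\zeta_n+\gamma_1\beta_n\zeta_n.$$
Summing over a block with $t_{\max J}-t_{\min J}\le1$ gives (C3). □

**Remark** If $\{\beta_n\}$ is bounded and $\alpha_n\to0$, then (C3) holds. Thus the slow variation condition in Theorem 1.1 can be deleted, and its last condition can be replaced by $\limsup_n(1+\gamma)\beta_n<2$.

**Remark** If $\alpha_n$ decreases to zero, comparison with $\int e^{\mathrm i\theta t}\,dt$ and summation by parts give
$$\Big|\sum_{k\in I}a_ke^{\mathrm i\theta t_k}\Big|\le\alpha_{\min I}\Big(\frac2\theta+\frac\theta2\sum_{k\in I}\beta_k^2\Big).$$
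In this case (W$_\theta$) follows from (S$_\theta$). Consider, as in [5], the sequences $\alpha_n=(1+n)^{-p}$ and $\beta_n=b\alpha_n$, with $p>0$ and $0<b<1$. Then $r_n(\theta)=1-a_n(2-a_n-b\theta^2)$. So the statements of Theorem 2.8 hold exactly when $p\le1/2$ and $bL^2\le2$.

**Remark** The criterion also decides cases with no slow variation at all. Fix $c>0$. Choose the steps so that $\sum_n\beta_n^2<\infty$ and each number $m^c$, $m=2,3,\dots$, is one of the $t_n$. Let $a_n=1/m$ when $t_n=m^c$, and $a_n=0$ otherwise. Conditions (C1) and (C2) hold.

If $c$ is not an integer, then $\sum_{m\le N}e^{\mathrm i\theta m^c}=o(N)$ for each $\theta>0$ [20, Chapter 1]. The values of $m$ within a window differ by a factor of at most $e$, so summation by parts gives every (W$_\theta$). If $c$ is an integer, (W$_{2\pi}$) fails. Thus regularizing only at the times $m^{3/2}$ solves all problems of linear growth, while regularizing only at the times $m^2$ does not.

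For $c=1$, all problems with Lipschitz constant less than $2\pi$ are solved, and the plane problem with $\theta=2\pi$ is not. The same constant appears in Yorke's bound on the periods of Lipschitz differential equations [21].

## 3 Application

Let $A^0:C\to H$ be monotone and hemicontinuous. In [5], the problem of finding a point of
$$\mathcal S\cap VI(C,A^0)\tag{3.1}$$
is treated by computing a resolvent of $A^0+N_C$ at each step. Our results apply to the following scheme, which only evaluates $A^0$:
$$z_{n+1}=P_C\Big(z_n-\beta_n\Big[A^0(z_n)+\sum_{i=0}^\infty\gamma_iA_i(z_n)+\alpha_nz_n\Big]+e_n\Big),\quad z_0\in C.\tag{3.2}$$

**Theorem 3.1** *Suppose that the set* (3.1) *is nonempty and that $\sum_n\|e_n\|<\infty$. Then* (3.2) *converges strongly to the minimal norm element of* (3.1) *in each of the following cases:*

(i) *$A^0$ has linear growth, and condition* (c) *of Theorem* 2.7 *holds;*

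(ii) *$A^0$ is $\ell_0$-Lipschitz, and condition* (c) *of Theorem* 2.8 *holds for some $L>\ell_0+1+\gamma$.*

*Moreover, this convergence holds for all such problems with Lipschitz $A^0$, all starting points and all summable errors if and only if condition* (c) *of Theorem* 2.8 *holds with $L=\infty$.*

*Proof* The mapping $A=B+A^0$ is monotone and hemicontinuous. By Lemma 2.2, $VI(C,A)$ is the set (3.1), and $B$ is $(1+\gamma)$-Lipschitz. Theorems 2.7 and 2.8 give the convergence. For necessity, take $G=0$ and $T_i=\mathrm{Id}$ for $i\ge1$, and let $A^0$ run over the problems (2.14). □

Theorem 2.5 also gives the exact form of Theorem 1.2. Solutions of (1.5) are understood as weak solutions in the sense of [18], which include the strong ones.

**Theorem 3.2** *Let $\alpha\ge0$ be locally integrable on $[0,\infty)$. The following statements are equivalent.*

(a) *For every maximal monotone $M$ with a zero, every solution of* (1.5) *converges strongly to the minimal norm zero of $M$.*

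(b) *We have $\int_0^\infty\alpha(t)\,dt=\infty$, and for each $\theta>0$,*
$$\int_E\alpha(t)e^{\mathrm i\theta t}\,dt\to0$$
*as $\inf E\to\infty$ along intervals $E$ with $\int_E\alpha(t)\,dt\le1$.*

*Proof* Assume (a). The case $M=0$ gives the divergence of the integral. For $M(z)=\mathrm i\theta(z-1)$ on $\mathbb C$, the function $\zeta=1-u$ tends to zero and satisfies $(e^{\mathrm i\theta t}\zeta)'=\alpha e^{\mathrm i\theta t}(1-\zeta)$. Hence the integral over $E$ in (b) has modulus at most $3\sup_{t\ge\inf E}|\zeta(t)|$.

Assume (b). Put $V=\|u-u^*\|^2$ and $h=\langle u^*,u^*-u\rangle$. The comparison inequalities for weak solutions [18, Lemma 3.1] state that, for $s\le t$,
$$V(t)-V(s)\le2\int_s^t\alpha(h-V),\qquad\|u(t)-S(t-s)u(s)\|\le\int_s^t\alpha\|u\|.\tag{3.3}$$
Since $2h\le V+\|u^*\|^2$, the first inequality shows that $u$ is bounded.

Cut an interval $E$ as in (b) into $\lceil1/\varepsilon\rceil$ pieces, on each of which $\alpha$ has integral at most $\varepsilon$. By (3.3), on each piece $u$ lies within $O(\varepsilon)$ of a semigroup orbit. As in the proof of Lemma 2.6, apply Theorem 2.5 to the normalized translates of $\alpha(t)\,dt$ on those pieces whose mass stays away from zero. Letting $\varepsilon\to0$, we obtain
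$$\limsup_{\inf E\to\infty}\int_E\alpha h\le0.$$

Choose $s_n\uparrow\infty$ with $\int_{s_n}^{s_{n+1}}\alpha=a_n:=1/(n+2)$. Gronwall's inequality and (3.3) give
$$V(s_{n+1})\le e^{-2a_n}V(s_n)+2\int_{s_n}^{s_{n+1}}\alpha h+O(a_n^2).$$
By Lemma 2.3, $V(s_n)\to0$. Finally, $V(t)\le V(s_n)+O(a_n)$ on $[s_n,s_{n+1}]$, so $V(t)\to0$. □
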